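# On the Separation Needed for Greedy Maximization of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection is the standard heuristic for maximum entropy sampling. Sharma, Deshpande and Kapoor proved it nearly optimal for Gaussian RBF kernels on $\mathbb R^d$ when the bandwidth $\gamma$ and the minimum separation $\delta$ satisfy $\gamma\delta^2\ge 10d\log d$. We determine, up to constant factors, how far this condition can be relaxed. Consider the additive entropy loss of greedy per selected point, in the worst case over all point sets and budgets. We show that it stays bounded as $d\to\infty$ if and only if $\gamma\delta^2=\Omega(d)$. For the lower bound we construct point sets, of size exponential in $d$, on which all correlations are exponentially small in $d$ and yet greedy loses any prescribed constant per point.

## 1. Introduction

Suppose that we can measure a random field at only $k$ out of $n$ locations. Under a Gaussian process model, a classical choice is the subset of largest joint entropy, that is, the principal submatrix of the kernel with the largest determinant. Finding it is NP-hard (Ko et al., 1995), so in practice one repeatedly adds the location of largest conditional variance (Krause et al., 2008).

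Sharma et al. (2015) explained the success of this rule geometrically. For a Gaussian RBF kernel with $\gamma\delta^2\ge10d\log d$ and $d\ge\log(1/\epsilon)$, their Theorem 5 compares the entropies of the greedy set $S$ and an optimal set $O$:
$$f(S)\ge(1-\epsilon)f(O)-k\epsilon .\tag{1}$$
Since $f(O)\le0$, greedy then loses at most $\epsilon$ per point, for all $n$ and $k$. Based on experiments, they suggested that the order $d\log d$ is needed in the worst case.

An elementary estimate removes the logarithm, because $\gamma\delta^2\ge4d$ already makes all subsets nearly optimal. The real question concerns smaller separations. There the kernel matrix can be nearly singular, but this alone does not show that greedy chooses badly.

### 1.1. Our results

Let $\Lambda(d,L)$ be the supremum of $(f(O)-f(S))/k$ over all instances in $\mathbb R^d$ with $\gamma\delta^2\ge L$, all budgets and all runs of greedy. We prove the following.

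- If $L\ge4d$, then $\Lambda(d,L)\le e^{-L/2}$ (Proposition 1).
- For all $d$ and $L>0$, we have $\Lambda(d,L)\le1+\log(1+18d^2/L^2)$ (Theorem 3).
- If $L\ge1$ and $d/L\to\infty$, then $\Lambda(d,L)\ge(1-o(1))\log\log\log(d/L)$, however greedy breaks ties (Theorem 6).

The lower bound is our main contribution. As $\Lambda$ is nonincreasing in $L$, the last two statements give, for any positive sequence $L_d$,
$$\sup_d\Lambda(d,L_d)<\infty\quad\Longleftrightarrow\quad\liminf_{d\to\infty}L_d/d>0 .$$
Thus $10d\log d$ in the hypothesis of (1) can be replaced by $4d$, but by no function that is $o(d)$. The latter remains true if $k\epsilon$ is weakened to $Mk$ for an arbitrarily large constant $M$.

The bounds match in the order of the threshold, but not in the growth of the loss below it. The lower bound is asymptotic, with very large constants and a budget exponential in $d$.

### 1.2. Related work

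For general positive definite matrices, greedy loses $O(\log k)$ per point (Çivril & Magdon-Ismail, 2009). For matrices with unit diagonal, rescaling and the theorem of Nemhauser et al. (1978) bound the loss by $e^{-1}\log(1/\lambda_{\min})$ (Ipsen & Saibaba, 2026). The analysis of Di Summa et al. (2015) improves the dependence on $1/\lambda_{\min}$ to a double logarithm. These results can be combined with eigenvalue estimates for RBF kernels (Narcowich & Ward, 1992; Diederichs & Iske, 2019). However, at $L=cd$ with $c$ small, $\lambda_{\min}$ can be exponentially small in $d$, so this route gives $O(\log d)$ at best. Theorem 3 gives a constant.

The closest lower bound is also due to Di Summa et al. (2015). In their example greedy takes coordinate vectors of geometrically decreasing lengths and misses their signed sums. We borrow this pattern. Their vectors are strongly correlated, so the example cannot be realized directly by separated points. We replace each coordinate by a subspace of exponential dimension, and the difficulty is then to control what greedy does. The resulting failure belongs to the greedy rule itself, since a different polynomial time algorithm loses $O(1)$ per point on every matrix (Nikolov, 2015).

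### 1.3. Outline

Sections 2 and 3 give definitions and two basic bounds. Section 4 proves the upper bound and Section 5 the lower bound. The key ideas are

- a bound on mutual information in terms of $d/L$, obtained by diagonal scaling and involving no condition number;
- a construction in which greedy itself places the points, while a rank argument shows that it rarely uses the valuable ones.

## 2. Entropy of separated points

Logarithms are natural. Given distinct $x_1,\dots,x_n\in\mathbb R^d$ and $\gamma>0$, the matrix $X[i,j]=\exp(-\gamma\|x_i-x_j\|^2)$ is positive definite.

**Definition 1.** The *entropy* of $A\subseteq[n]$ is $f(A)=\log\det X[A,A]$. It is submodular. We write $f(A\mid C)=f(A\cup C)-f(C)$.

**Definition 2.** An instance is *$L$-separated* if $\gamma\|x_i-x_j\|^2\ge L$ for all $i\ne j$.

The next bound is a standard packing argument.

**Proposition 1.** If an instance is $L$-separated with $L\ge4d$, then the eigenvalues of $X$ lie in $[0.92,1.08]$, and $-|A|e^{-L/2}\le f(A)\le0$ for every $A$.

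*Proof.* For $u\ge1$, comparing volumes shows that at most $(2\sqrt u+1)^d\le3^{du}$ points satisfy $\gamma\|x_i-x_j\|^2\le uL$. Since $d\log3\le0.275L$,
$$\sum_{j\ne i}X[i,j]\le\int_1^\infty3^{du}Le^{-Lu}\,du\le1.38e^{-0.725L}=:\eta<0.08 .$$
By Gershgorin's theorem all eigenvalues are within $\eta$ of $1$. Finally $-\log(1-\eta)\le1.1\eta\le e^{-L/2}$, and $f(A)\le0$ by Hadamard's inequality. □

We will also use two standard inequalities for positive semidefinite matrices:
$$\log\det(I+A+B)\le\log\det(I+A)+\log\det(I+B),\tag{2}$$
$$\log\det(I+A)\le R\log(1+\tau/R)\le\tau\quad\text{if }\operatorname{rank}A\le R,\ \operatorname{tr}A\le\tau .\tag{3}$$

## 3. Greedy algorithm and its pivots

Greedy starts from the empty set and, $k$ times, adds a point of largest marginal gain. Write the gain at step $t$ as $\log p_t$. The *pivot* $p_t$ is the conditional variance of the $t$-th pick given the earlier ones. If $X$ is the Gram matrix of some vectors, $p_t$ is the squared distance of the $t$-th vector from the span of the earlier ones. We have $p_1\ge\dots\ge p_k$ and $f(S)=\sum_t\log p_t$.

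The following is a version of the argument of Di Summa et al. (2015).

**Proposition 2.** For any positive definite $X$ and any set $O$ of size $k$,
$$f(O)-f(S)\le k\log\big(1+\log(p_1/p_k)\big).$$

*Proof.* Let $r_t(i)\le p_t$ be the conditional variance of $i$ before step $t$. Performing $k-1$ Cholesky steps gives $X=\sum_{t<k}v_tv_t^T+R$, where $v_t(i)^2=r_t(i)-r_{t+1}(i)$, $R\succeq0$ and $R[i,i]=r_k(i)$. Put
$$M=\sum_{t<k}v_tv_t^T/p_t+R/p_k .$$
Split $R$ into rank-one terms and expand by Cauchy–Binet. Each term uses each weight $p_t$ with $t<k$ at most once, and its other weights equal $p_k$. Hence $\det X[O,O]\le p_1\cdots p_k\det M[O,O]$. Moreover,
$$M[i,i]\le\int_0^{p_1}\frac{dr}{\max(r,p_k)}=1+\log(p_1/p_k),$$
and Hadamard's inequality finishes the proof. □

## 4. Linear separation suffices

**Theorem 3.** On any $L$-separated instance in $\mathbb R^d$, for any budget $k$, every run of greedy satisfies
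$$f(O)-f(S)\le k\left(1+\log\left(1+18d^2/L^2\right)\right).$$

*Proof.* By Proposition 1 we may assume $L\le4d$. Put $\beta=d/L$ and $\Theta=18\beta^2$. Apply Lemma 4 below to the at most $2k$ points of $S\cup O$. With submodularity it gives, for disjoint $A,C\subseteq S\cup O$,
$$f(A)-3\beta\sqrt{2k|A|}\le f(A\mid C)\le f(A).\tag{4}$$

Let $H$ consist of the picks with $p_t>e^\Theta p_k$, which form a proper prefix of the run. We first swap $H$ into $O$ at small cost. Let $Z=H\setminus O$ and $z=|Z|$. Choose $B\subseteq O\setminus S$ with $|B|=z$, and put $C=O\setminus B$ and $O'=C\cup Z\supseteq H$.

Submodularity and the greedy rule give $f(B\mid S)\le z\log p_k$ and $f(Z)\ge z(\log p_k+\Theta)$. By (4),
$$f(B\mid C)\le f(B)\le z\log p_k+3\beta\sqrt{2kz},$$
$$f(Z\mid C)\ge z(\log p_k+\Theta)-3\beta\sqrt{2kz}.$$
Therefore $f(O)-f(O')\le6\beta\sqrt{2kz}-18\beta^2z\le k$.

Now condition on $H$. The remaining picks are a greedy run on the Schur complement, and their pivots lie within a factor $e^\Theta$ of each other. Proposition 2 gives $f(O')-f(S)\le k\log(1+\Theta)$. □

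### 4.1. Mutual information of separated points

**Lemma 4.** For an $L$-separated instance with $L\le4d$ and any $A\subseteq[n]$,
$$f(A)+f([n]\setminus A)-f([n])\le3(d/L)\sqrt{n|A|}.$$

The scaling in the proof is a case of the decomposition of Mostow (1955). The comparison with the matrix logarithm is the exponential metric increasing property (Bhatia, 2007, Chapter 6). We prove both as needed.

*Proof.* Let $T_a$ be the diagonal matrix of the $a$-th coordinates of the points. Write $[T,X]=TX-XT$, and define
$$J(X)=\sum_{a=1}^d\left\|X^{-1/2}[T_a,X]X^{-1/2}\right\|_F^2=-\sum_{a=1}^d\operatorname{tr}\left((X^{-1}[T_a,X])^2\right).$$

*An upper bound on $J$.* Let $\xi\sim N(0,2\gamma I_d)$ and $v_j(\xi)=e^{-\mathrm i\langle\xi,x_j\rangle}$. Then $\mathbb E\,\bar v_jv_l=X[j,l]$, and $\mathbb E\,\xi_a\bar v_jv_l$ is the $(j,l)$ entry of $2\mathrm i\gamma[T_a,X]$. The functions $u_l=\sum_jX^{-1/2}[j,l]v_j$ are orthonormal. Bessel's inequality and Lemma 5 below give
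$$4\gamma^2J(X)=\sum_{a,j,l}|\mathbb E\,\xi_a\bar u_ju_l|^2\le\sum_l\mathbb E\,\|\xi\|^2|u_l|^2\le18n\gamma d^2/L .\tag{5}$$

*Scaling.* Choose a positive diagonal matrix $P$ that minimizes $\|\log(PXP)\|_F^2$, and put $Y=PXP$. A minimizer exists because the diagonal entries of $PXP$ lie between its extreme eigenvalues. For diagonal $E$, the derivative of the objective along $e^{tE}Ye^{tE}$ at $t=0$ is $4\operatorname{tr}(E\log Y)$. So $\log Y$ has zero diagonal. Since $P$ commutes with each $T_a$, the trace formula shows that $J(Y)=J(X)$.

*A lower bound on $J$.* For $\lambda,\lambda'>0$ we have $(\lambda-\lambda')^2/(\lambda\lambda')\ge(\log\lambda-\log\lambda')^2$. Applying this entrywise in an eigenbasis of $Y$ gives
$$J(Y)\ge\sum_a\|[T_a,\log Y]\|_F^2=\sum_{j,l}\|x_j-x_l\|^2(\log Y)[j,l]^2\ge\frac L\gamma\|\log Y\|_F^2 .$$
Together with (5), this shows $\|\log Y\|_F^2\le\frac92nd^2/L^2$.

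By Jacobi's identity, the left side of the lemma is $\log\det X[A,A]+\log\det X^{-1}[A,A]$. This is unchanged when $Y$ replaces $X$. By interlacing it is at most the sum of the $|A|$ largest eigenvalues of $\log Y$ minus the sum of the $|A|$ smallest. Cauchy–Schwarz bounds that difference by $\sqrt{2|A|}\,\|\log Y\|_F$. □

### 4.2. A Bernstein inequality

Inequalities of the following kind are known for Gaussian networks (Mhaskar, 2005). We need the explicit dependence on $d$.

**Lemma 5.** For an $L$-separated instance with $L\le4d$, any $u(\xi)=\sum_jc_je^{-\mathrm i\langle\xi,x_j\rangle}$ and $\xi\sim N(0,2\gamma I_d)$,
$$\mathbb E\,\|\xi\|^2|u|^2\le(18\gamma d^2/L)\,\mathbb E|u|^2 .$$

*Proof.* Assume $c\ne0$. Let $X_\tau$ be the kernel matrix at bandwidth $\tau$, and put
$$Q(\tau)=\int|u(\xi)|^2e^{-\|\xi\|^2/(4\tau)}\,d\xi=(4\pi\tau)^{d/2}c^*X_\tau c .$$
Let $M(\tau)$ be the mean of $\|\xi\|^2$ under the density proportional to the integrand. Its derivative is a variance divided by $4\tau^2$, so $M$ is nondecreasing.

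Put $\tau=4d\gamma/L\ge\gamma$. Proposition 1 applies to $X_\tau$ and $X_{2\tau}$, so Jensen's inequality gives
$$e^{M(\tau)/(8\tau)}\le\frac{Q(2\tau)}{Q(\tau)}\le2^{d/2}\,\frac{1.08}{0.92}\le e^{0.51d}.$$
Hence $M(\gamma)\le M(\tau)\le18\gamma d^2/L$. □

## 5. Linear separation is necessary

**Theorem 6.** For each integer $m\ge2$ there is $K_m$, with $\log\log K_m=O(m\log m)$, such that the following holds. For every $d\ge K_m$ there are a $(d/K_m)$-separated instance in $\mathbb R^d$ and a budget for which every run of greedy loses at least $\log m-8$ per point.

For $L\ge1$, taking $m$ largest with $K_m\le d/L$ gives the rate stated in Section 1.1.

The points will be small displacements of far-apart vertices of a hypercube. We expand the kernel by polynomial degree, as is common in high-dimensional kernel regression (Ghorbani et al., 2021), and arrange for one term of the expansion to govern almost all greedy steps.

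*Proof.* **Parameters.** Let $h\ge4$ be the least integer with
$$8mh(577h)^m\le2^h ,\tag{6}$$
and put $\epsilon=2^{-h}$ and $\mu=\epsilon^{m+1}/12$. Let $\Delta=bm$ be the least multiple of $m$ with
$$\epsilon\log\Delta\ge m\log(5m)+2(m+1)\log(1/\mu)+1 .\tag{7}$$
Set $K_m=4\Delta^{14}$. Since $h=O(m\log m)$, it has the stated size. Given $d\ge K_m$, let $\ell$ be the largest integer such that $D=(\Delta^4+1)\ell$ satisfies $D+\Delta\le d$. Then $D>d/2$. Put
$$s=\Delta^{-7},\qquad N_0=\binom D\ell,\qquad N=bN_0,\qquad k=mN=\Delta N_0,\qquad\gamma=\tfrac12 .$$

**Candidate points.** A *site* is a pair $\omega=(x,a)\in\{\pm1\}^D\times[b]$. A *type* is a vector $y\in\mathbb R^m$ of one of two kinds:

- *pure*: $y_j=\epsilon^je_j$, for $j\in[m]$;
- *mixed*: $\frac13\sum_j\sigma_jy_j$, for $\sigma\in\{\pm1\}^m$.

All types have norm at most $\epsilon$. The pair $(\omega,y)$ defines the point $(\rho x,v)\in\mathbb R^{D+\Delta}\subseteq\mathbb R^d$, where $\tanh(\rho^2)=s^2$ and $v$ is the vector of norm at most $1$ with
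$$e^{-\|v\|^2/2}\,v=\sqrt s\;e_a\otimes y .$$
In particular $\|v\|^2\le s$.

**Features.** Write $x^A=\prod_{i\in A}x_i$. The kernel between two candidates is
$$(1+s^2)^{-D}\sum_{A\subseteq[D]}s^{2|A|}x^Ax'^A\;\cdot\;e^{-\|v\|^2/2-\|v'\|^2/2}\sum_{r\ge0}\frac{\langle v,v'\rangle^r}{r!}.$$
Multiply it by $(1+s^2)^D/(N_0s^{2\ell+1})$. This changes neither the greedy choices nor entropy differences between sets of equal size, and from now on $f$ and $p_t$ refer to the scaled kernel. It is the inner product of feature vectors $\phi(\omega,y)$ with mutually orthogonal blocks
$$\phi_{u,r}=\frac{s^{u-1/2}}{\sqrt{N_0}}\,(x^A)_{|A|=\ell+u}\otimes\frac{e^{-\|v\|^2/2}\,v^{\otimes r}}{\sqrt{r!}},\qquad-\ell\le u\le D-\ell,\quad r\ge0 .\tag{8}$$
The *main block* is
$$\phi_{0,1}=\psi(\omega)\otimes y,\qquad\psi(\omega)=N_0^{-1/2}(x^A)_{|A|=\ell}\otimes e_a\in\mathbb R^N .$$
Here $\|\psi(\omega)\|=1$, and $\mathbb E\,\psi\psi^T=I/N$ for a uniformly random site. We call the subspace $\mathbb R^N\otimes e_j$ of the main block *layer $j$*.

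**The instance.** We place $2k$ points one at a time. A site $(x,a)$ is *free* if $x$ has Hamming distance at least $D/4$ from every hypercube vertex used so far. By Hoeffding's inequality, the fraction of sites that are not free is always at most
$$2ke^{-D/8}\le\frac1{2k},\tag{9}$$
since $k\le\Delta^{6\ell}$ and $D\ge\Delta^4\ell$.

*Step 1.* For $t=1,\dots,k$, among all free sites and all types, place the candidate whose feature vector is farthest from the span of those already placed. Call the resulting set $S$.

*Step 2.* Place a set $O'$ of $k$ mixed points on free sites as follows. After $t<k$ of them, choose $\omega$ and $\sigma$ so that $\psi(\omega)\otimes\sigma$ has squared distance at least $(k-t)/(2N)$ from the span $V$ of the previous $t$ such vectors. Lemma 7 below, with $j=m$, shows that this is possible, because
$$\mathbb E_\sigma\operatorname{dist}^2(\psi\otimes\sigma,V)=\sum_{i\le m}\operatorname{dist}^2(\psi\otimes e_i,V).$$

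Any two points of $S\cup O'$ have squared distance at least $\rho^2D$, and $\gamma\rho^2D\ge s^2D/2>d/K_m$. Every point placed after step $t$ of Step 1 was a candidate at that step. So Step 1 is a run of greedy on the instance $S\cup O'$.

**The two entropies.** Put $\Phi=m(m+1)N\log\epsilon$. The vectors $\psi\otimes\sigma$ of Step 2 form a basis of $\mathbb R^k$ with Gram determinant at least $k!/(2N)^k\ge(m/2e)^k$. The main blocks of $O'$ are obtained from them by scaling layer $j$ by $\epsilon^j/3$, which multiplies this determinant by $9^{-k}e^\Phi$. The other blocks only increase it. Hence
$$f(O')\ge\Phi+k\log\frac m{18e}.\tag{10}$$

For $S$, say that pick $t$ is in *stage $0$* if $p_t>\epsilon$, and in *stage $j\in[m]$* if $\epsilon^{2j+1}<p_t\le\epsilon^{2j-1}$. A pick in stage $j\ge1$ is *regular* if it has type $y_j$ and $p_t\le9\epsilon^{2j}$. All other picks are *stray*. Let $n_j$ be the number of regular picks in stages $1,\dots,j$, with $n_0=0$. Lemma 9 below shows that stage $0$ contributes at most $\epsilon N$ to $f(S)$, and that
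$$n_j\le(j+\epsilon)N\quad(0\le j\le m),\qquad k-n_m+\epsilon N\le\frac N{2h}.\tag{11}$$
So the stage numbers of the regular picks sum to
$$\sum_{j=1}^m(n_m-n_{j-1})\ge\frac{m(m+1)}2N-\frac k{2h}.$$
Stray picks after stage $0$ have $\log p_t<0$. Using $\log\epsilon=-h\log2$, we get
$$f(S)\le\epsilon N+k\log9+\Phi+k\log2\le\Phi+k\log(9e).$$
With (10), this gives $f(O')-f(S)>k(\log m-7.1)$ for one run of greedy. Lemma 10 turns this into an instance that is bad for every run. □

### 5.1. Free sites

**Lemma 7.** Let $V$ be a subspace of the sum of layers $1,\dots,j$, with $\dim V\le t<jN$ for an integer $t$. At any moment of the construction, some free site $\omega$ satisfies
$$\sum_{i\le j}\operatorname{dist}^2(\psi(\omega)\otimes e_i,V)\ge\frac{jN-t}{2N}.$$

*Proof.* Since $\mathbb E\,\psi\psi^T=I/N$, the mean of the left side over all sites is $(jN-\dim V)/N$. The left side is at most $m$. By (9), the sites that are not free contribute at most $m/(2k)=1/(2N)$ to the mean. □

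### 5.2. Approximate rank of the feature vectors

The ratio $\binom D{i+1}/\binom Di$ is at least $\Delta^4$ for $i<\ell$ and at most $\Delta^4$ for $i\ge\ell$. So $\binom D{\ell+u}\le N_0\Delta^{4u}$ for both signs of $u$. By (8), block $(u,r)$ has dimension at most $N_0\Delta^{4u+r}$, and $\|\phi_{u,r}\|^2\le\Delta^{4u}s^{2u+r-1}$.

**Definition 3.** For $0\le j\le m$, a vector is *$j$-admissible* if each block $(u,r)$ has squared norm at most $4\Delta^{4u}s^{2u+r-1}$ and its main block lies in the sum of layers $1,\dots,j$.

**Lemma 8.** Let $W$ have at most $k$ columns, all $j$-admissible.

(a) If $G'$ is the Gram matrix of the columns with their main blocks removed, then $\log\det(I+\Delta G')\le\epsilon N/2$.

(b) If $U$ and $U'$ each have $q$ orthonormal columns and $|\det(U^TWU')|\ge\mu^q$, then $q\le(j+\epsilon)N$.

*Proof.* (a) By (2) we may sum over the blocks. Put $\nu=2u+r-1$. By (3) and $k=\Delta N_0$, block $(u,r)$ contributes at most
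$$N_0\Delta^{4u+r}\log(1+4\Delta^{2-r}s^\nu)\le N_0\Delta^{2u+\nu+1}\log(1+\Delta^{3-7\nu}).$$
For fixed $\nu$, the condition $r\ge0$ means $2u\le\nu+1$. So the factors $\Delta^{2u+\nu+1}$ sum to at most $2\Delta^{2\nu+2}$. For $\nu=0$, omitting the main block leaves only $u\le-1$, and the sum is at most $2/\Delta$. The total is therefore at most
$$N_0\Big(\sum_{\nu\ge1}2\Delta^{5-5\nu}+\frac8\Delta\log\Delta+\sum_{\nu\le-1}2\Delta^{2\nu+2}(4+7|\nu|)\log\Delta\Big)\le30N_0\log\Delta .$$
By (7), $\log\Delta\ge\max(m,1/\epsilon)\ge16$. Hence $60m\log\Delta/\epsilon\le60\log^3\Delta\le\Delta$. As $N_0=mN/\Delta$, the total is at most $\epsilon N/2$.

(b) The Gram matrix of the main blocks has rank at most $jN$ and trace at most $4k$. The $q$ largest singular values of $W$ have product at least $\mu^q$. By (2), (3) and part (a),
$$q\log(\Delta\mu^2)\le\log\det(I+\Delta W^TW)\le jN\log(5m\Delta)+N .$$
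By (7), $\log(\Delta\mu^2)$ is positive and the right side is at most $(j+\epsilon)N\log(\Delta\mu^2)$. □

### 5.3. Greedy makes few stray picks

The idea is that a stray pick in stage $j$ reveals a direction, in the earlier layers or outside the main block, that the regular picks left uncovered. Lemma 8 leaves little room for such directions.

**Lemma 9.** Stage $0$ contributes at most $\epsilon N$ to $f(S)$, and (11) holds.

*Proof.* Let $\omega_t$ and $\phi_t$ be the site and feature vector of pick $t$. Let $V_t=\operatorname{span}(\phi_1,\dots,\phi_t)$, and let $g_1,g_2,\dots$ be the Gram–Schmidt orthonormal vectors, so that $\langle g_t,\phi_t\rangle=\sqrt{p_t}$. The site $\omega_t$ was free at every step $t'\le t$. Therefore
$$\operatorname{dist}(\phi(\omega_t,y),V_{t'-1})\le\sqrt{p_{t'}}\quad\text{for all }t'\le t\text{ and all types }y .\tag{12}$$
Let $z_j$ be the number of stray picks in stages $0,\dots,j$.

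*Stage $0$.* Let $G$ be the Gram matrix of its $z_0$ picks. Since $\det G\ge\epsilon^{z_0}$, Minkowski's determinant inequality gives $\det(I+G/\epsilon)\ge2^{z_0}$. Main blocks have squared norm at most $\epsilon^2$, and $\Delta\ge1/\epsilon$. So (2), (3) and Lemma 8(a) give
$$z_0\log2\le\log\det(I+G/\epsilon)\le\epsilon N/2+\epsilon z_0 .$$
It follows that $z_0\le\epsilon N$ and $\log\det G\le\epsilon N$.

*Lengths of the stages.* After $t<jN$ picks, apply Lemma 7 to the projection of $V_t$ onto layers $1,\dots,j$. Projection does not increase distances, so one of the types $y_1,\dots,y_j$ shows that
$$p_{t+1}\ge\epsilon^{2j}\,\frac{jN-t}{2jN}.$$
This exceeds $\epsilon^{2j+1}$ when $t<(1-2\epsilon)jN$. Hence
$$n_j+z_j\ge(1-2\epsilon)jN\qquad(0\le j\le m).\tag{13}$$

The regular $\phi_t$ of stages $1,\dots,j$ are $j$-admissible. Their inner products with the corresponding $g_t$ form a triangular matrix $R_j$ with diagonal entries $\sqrt{p_t}\ge\mu$. Lemma 8(b) gives $n_j\le(j+\epsilon)N$, which is the first part of (11).

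*A vector for each stray pick.* Let $t$ be stray in stage $j\ge1$. Put $c_t=\sigma_j/3$ if its type is mixed with signs $\sigma$, and $c_t=0$ if it is pure. Let $r_t$ be the component of $\phi_t-c_t\phi(\omega_t,y_j)$ in layers $j,\dots,m$. We claim that $\|r_t\|\le\sqrt{p_t}/3$.

- If the type is $y_i$ with $i<j$, then $r_t=0$.
- If the type is $y_j$, then $\|r_t\|=\epsilon^j$, and $p_t>9\epsilon^{2j}$ because the pick is stray.
- Otherwise $r_t$ vanishes in layer $j$, so $\|r_t\|\le\epsilon^{j+1}\le\sqrt{\epsilon p_t}\le\sqrt{p_t}/4$.

The vector $w_t=\phi_t-c_t\phi(\omega_t,y_j)-r_t$ is $(j-1)$-admissible. By (12) with $t'=t$, it satisfies $\langle g_t,w_t\rangle\ge\sqrt{p_t}/3$.

*Counting.* The pivot range of stage $j$ splits into $h$ intervals of the form $(p/4,p]$. Suppose one of them contains $z\ge1$ stray picks, the first being $t_0$. Form the $z\times z$ matrix $M[t,t']=\langle g_t,w_{t'}\rangle$ on these picks. Its trace is at least $z\sqrt p/6$.

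By (12), each $w_{t'}$ is within $2\sqrt p$ of $V_{t_0-1}$. The vectors $g_t$ here are orthonormal and orthogonal to $V_{t_0-1}$, so $\|M\|_F\le2\sqrt{zp}$. Let $z'$ be the number of singular values of $M$ that are at least $\sqrt p/12$. The trace is at most the sum of the singular values, so
$$\frac{z\sqrt p}6\le\frac{z\sqrt p}{12}+2\sqrt{z'zp},\qquad\text{which gives}\quad z\le576z' .$$

Let the columns of $W$ be the regular $\phi_t$ of stages $1,\dots,j-1$, followed by these $z$ vectors $w_t$. Their inner products with the corresponding $g_t$ form the matrix
$$\begin{pmatrix}R_{j-1}&*\\0&M\end{pmatrix}.$$
Restrict the second block row and column to the top $z'$ left and right singular vectors of $M$. Since $\sqrt p/12\ge\mu$, the resulting determinant has absolute value at least $\mu^{n_{j-1}+z'}$. Lemma 8(b) and (13) now give
$$z'\le(j-1+\epsilon)N-n_{j-1}\le z_{j-1}+2m\epsilon N .$$
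Summing over the $h$ intervals,
$$z_j+2m\epsilon N\le577h\,(z_{j-1}+2m\epsilon N).$$
Finally, (13) and $z_0\le\epsilon N$ yield
$$k-n_m\le z_m+2m\epsilon N\le3m(577h)^m\epsilon N ,$$
and (6) gives the second part of (11). □

### 5.4. Removing ties

The first greedy step is always a tie, because the kernel has constant diagonal. We now show that no way of resolving ties helps.

**Lemma 10.** There are a $(d/K_m)$-separated instance in $\mathbb R^d$ and a budget for which every run of greedy loses at least $\log m-8$ per point.

*Proof.* Perturb the finitely many candidate points slightly and generically. Strict inequalities between conditional variances persist. No two candidates outside a nonempty set now have equal variance given that set, since their difference is a nonzero analytic function of the positions.

Carry out Step 1 on the perturbed candidates, starting at a vertex $x^*$ of their convex hull. This is also a valid execution of Step 1 for the unperturbed candidates. After Step 2, continuity gives a $(d/K_m)$-separated set $P=S\cup O'$ with $f(O')-f(S)>k(\log m-7.5)$. Greedy on $P$ started at $x^*$ meets no further ties, and its pivots strictly decrease.

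Choose a unit vector $\theta$ such that $x^*$ uniquely maximizes $\langle\theta,\cdot\rangle$ on $P$. Take the copies $P_i=P+T^i\theta$ for $i=1,\dots,R$, with budget $Rk$. Fix $R$ and let $T\to\infty$, so that correlations between copies tend to zero.

Greedy first takes one point from each copy. During this phase the variance reduction at a point of an untouched copy is, up to a common constant, $1+o(1)$ times the sum of its squared correlations with the picks. So each pick after the first maximizes the squared distance to the nearest earlier pick, up to an additive $O(1)$. It follows that $P_i$ is entered at its copy of $x^*$ whenever a copy of smaller index has already been entered. Among the copies below the first one entered, $P_1$ is entered first. Hence at least $R-2$ copies are entered at $x^*$. Fix $R-2$ of them.

In these copies greedy follows the tie-free run, and none receives a $(k+1)$-th point before all have $k$. The other two copies hold between $0$ and $4k$ picks. So at least $R-2-2k$ copies end with exactly $S$. Replacing $S$ by $O'$ in that many copies gains at least
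$$(R-2-2k)\,k\,(\log m-7.5)-o(1).$$
This exceeds $Rk(\log m-8)$ when $R$, and then $T$, are large. □

## 6. Conclusion and Future Work

For Gaussian RBF kernels, the worst-case additive loss of greedy per point is bounded uniformly in the dimension exactly when $\gamma\delta^2=\Omega(d)$. Small pairwise correlations alone do not ensure a bounded loss. For example, $\gamma\delta^2=d/\log d$ makes every correlation at most $e^{-d/\log d}$, and the worst-case loss still tends to infinity.

Two quantitative questions remain. The growth of $\Lambda(d,L)$ for $1\le L\ll d$ lies between the orders $\log\log\log(d/L)$ and $\log(d/L)$, and we do not know where. We also do not know the infimum of the constants $c$ for which $\Lambda(d,cd)\to0$. Theorem 6 shows that it is positive, and Proposition 1 shows that it is at most $4$.
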